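\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assAone}{Assumption (A-1)}
\newtheorem*{assAtwo}{Assumption (A-2)}
\newtheorem*{assB}{Assumption (B-1)}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathscr A}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title[Free SDEs under a trace Lyapunov condition]{Free stochastic differential equations under a trace Lyapunov condition: norm bounds, and uniqueness in law for elliptic noise and log-H\"older drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
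We study one-variable free stochastic differential equations with bounded self-adjoint initial value and coefficients given by functional calculus. For locally Lipschitz coefficients, we show that the trace Lyapunov condition of Wei and Yin yields a unique global strong solution, bounded in operator norm on finite time intervals, with no further growth assumption. The same holds if the diffusion term of that condition is replaced by $q$ times the It\^o correction with $q>1$, and it fails for $q=1$. When the diffusion coefficients are locally Lipschitz and their kernel does not vanish on the diagonal, the drift need only be locally log-H\"older continuous. Under the same Lyapunov condition there is then a global weak solution, its joint law with the noise is unique, and it is a free Markov process. Pathwise uniqueness is not claimed for such drifts.
\end{abstract}

\maketitle

\section{Introduction}

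\subsection{Free stochastic differential equations.}
Let $(\A,\tau)$ be a von Neumann algebra with a faithful normal tracial state, a filtration $\{\A_t\}$ and a free Brownian motion $\{W_t\}$. We consider the free stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
{\rm d}U_t=\alpha(U_t)\dd t+\sum_{i=1}^l\beta^i(U_t)\dd W_t\,\gamma^i(U_t).
\end{equation}
Equations of this form arise as large-dimensional limits of Hermitian matrix diffusions \cite{BS01,WY2}. Here $\alpha,\beta^i,\gamma^i$ are real functions acting by functional calculus, and we put
\[
\sigma(x,y)=\sum_{i=1}^l\beta^i(x)\gamma^i(y),\qquad S=\sigma^2 .
\]

A \emph{solution}, or \emph{weak solution}, is a norm-continuous adapted self-adjoint process that satisfies the integral form of \eqref{eq:sde} on some filtered space. It is \emph{strong} if $U_t\in W^*(U_0,W_s:s\le t)$ for all $t$. \emph{Pathwise uniqueness} means that two solutions on one filtered space with the same $U_0$ and $W$ coincide. The spectral distribution of $U_t$ is denoted by $\mu_t$.

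\subsection{Global well-posedness of free SDEs.}
For locally operator Lipschitz coefficients, Biane and Speicher \cite{BS01} obtained global solutions for additive noise under an operator inequality on the drift, and Kargin \cite{K} obtained local solutions of \eqref{eq:sde}. Our starting point is the theorem of Wei and Yin \cite[Theorem 1.4]{WY1}. It gives a unique global solution with values in $L^2(\A,\tau)$ if the coefficients are Lipschitz for $\|\cdot\|_2$ on every $L^2$-ball and
\begin{equation}\label{eq:WY}
2\tau(U\alpha(U))+\Big(\sum_i\|\beta^i(U)\|_2\|\gamma^i(U)\|_2\Big)^2\le L_1\|U\|_2^2+L_2 .
\end{equation}
For scalar functions the first hypothesis means global Lipschitz continuity, as one sees by comparing $xP$ and $yP$ for a projection $P$ of small trace.

Jekel, Kemp and Nikitopoulos \cite[Corollary 1.13]{JKN} then constructed maximal solutions in $\A$ for locally Lipschitz functions. Wei and Yin \cite[Theorem 1.4]{WY2} proved that these are global if
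\begin{equation}\label{eq:WY2}
x\alpha(x)\le C(1+x^2),\qquad S(x,y)\le C(1+x^2+y^2).
\end{equation}
None of these global results allows a superlinear noise balanced by a dissipative drift. A trace inequality is suited to such a balance. However, it controls only $\|U_t\|_2$, whereas a maximal solution ends when $\|U_t\|$ blows up. We close this gap under the following assumptions.

\begin{assAone}
The functions $\alpha,\beta^i,\gamma^i$ are continuous, and $\sigma(x,y)=\sigma(y,x)$.
\end{assAone}

\begin{assAtwo}
There are $L_1\in\R$ and $L_2\ge0$ such that
\begin{equation}\label{eq:lyap}
2\int x\alpha(x)\dd\mu+Q(\mu)\le L_1\int x^2\dd\mu+L_2
\end{equation}
for all compactly supported probability measures $\mu$, where $Q$ is one of the functionals
\[
\text{\rm(a)}\ \ Q(\mu)=\Big(\sum_i\|\beta^i\|_{L^2(\mu)}\|\gamma^i\|_{L^2(\mu)}\Big)^2,\qquad
\text{\rm(b)}\ \ Q(\mu)=q\iint S\dd\mu\dd\mu,\quad q>1 .
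\]
\end{assAtwo}

\begin{theorem}\label{thm:global}
Assume {\rm(A-1)} and {\rm(A-2)}. Let $U_0$ be bounded, self-adjoint and free from $W$.
\begin{enumerate}
\item[(i)] There is a weak solution on $[0,\infty)$ whose initial distribution is that of $U_0$. Every solution with this initial distribution satisfies $\|U_t\|\le C_T$ for all $t\le T$ at which it is defined. The constant depends only on $T$, $\|U_0\|$ and the coefficients, and is independent of $T$ if $L_1<0$.
\item[(ii)] If the functions $\alpha,\beta^i,\gamma^i$ are locally Lipschitz, there is a strong solution on $[0,\infty)$ starting from $U_0$, and pathwise uniqueness holds.
\end{enumerate}
\end{theorem}

\begin{remark}
Case (a) is \eqref{eq:WY} for bounded $U$, and \eqref{eq:WY2} implies case (b). So Theorem \ref{thm:global} contains \cite[Theorem 1.4]{WY2}. For coefficients given by functional calculus, it removes the global Lipschitz restriction from \cite[Theorem 1.4]{WY1} and replaces the $L^2$ bound by an operator norm bound. The more general operator-valued maps admitted in \cite{WY1,JKN} are not treated here. For $L_1<0$ we obtain $\sup_{t\ge0}\|U_t\|<\infty$, which is a hypothesis in the theorem of \cite{WY1} on stationary distributions.
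\end{remark}

\begin{remark}
For a classical SDE with noise coefficient $\sigma$, the usual condition for a moment of order $p$ involves $2x\alpha+(p-1)\sigma^2$. In the free case any factor $q>1$ already gives $p=\infty$. This range is optimal: Section \ref{sec:ex} contains a polynomial equation that satisfies \eqref{eq:lyap} with $q=1$ and blows up in norm.
\end{remark}

As in \cite{WY2}, the proof goes through moments. We keep the dissipation in every moment equation and sum the equations against a radius whose growth is driven by that dissipation. Solution-dependent radii of this kind are familiar from analyticity estimates for fluid equations; see \cite{KV}.

\subsection{Uniqueness in law for free SDEs.}
In the classical theory, nondegenerate noise gives uniqueness in law for very irregular drifts, through Girsanov's theorem or the martingale problem \cite{SV}. For free SDEs, uniqueness of the distributions $\mu_t$ and the free Markov property are proved in \cite{WY1} under the Lipschitz hypothesis above. Stationary weak solutions were constructed by Dabrowski \cite{D}.

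The equation for $\mu_t$ has also been studied through viscosity solutions by Bertucci, Debbah, Lasry and Lions \cite{BDLL}. The sequel \cite{BLL} contains a density bound for Lipschitz drift, a uniqueness theorem for variable kernels, and a discussion of some non-Lipschitz drifts. These two works concern $\mu_t$ only. Our second result determines the noncommutative distribution of the whole process.

\begin{assB}
The functions $\beta^i,\gamma^i$ are locally Lipschitz, and $\sigma(x,x)\ne0$ for all $x$. The drift is locally log-H\"older: for each $R$ there is $C_R$ with
\[
|\alpha(x)-\alpha(y)|\le \frac{C_R}{\log(e+1/|x-y|)},\qquad x\neq y\in[-R,R].
\]
\end{assB}

Every locally H\"older drift, of any exponent, satisfies the last condition.

\begin{theorem}\label{thm:law}
Assume {\rm(A-1)}, {\rm(A-2)} and {\rm(B-1)}, and let $\mu_0$ be any compactly supported probability measure. Then \eqref{eq:sde} has a global weak solution with initial distribution $\mu_0$, and all such solutions give the same joint distribution to $(U_t,W_t)_{t\ge0}$. For every $s>0$, the algebras $\A_s$ and $W^*(U_t,W_t-W_s:t\ge s)$ are free with amalgamation over $W^*(U_s)$. In particular, $U$ is a free Markov process.
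\end{theorem}

\begin{remark}
The measure $\mu_0$ may have atoms and gaps. Nondegeneracy cannot simply be omitted, as $\sigma=0$, $\alpha(x)=\sqrt{|x|}$, $U_0=0$ shows. We do not settle the case of a merely continuous drift, and we do not assert that the solution in Theorem \ref{thm:law} is strong.

If a strong solution does exist, then pathwise uniqueness follows, as in the classical result of \cite{C}. Indeed, $U_t$ is then an $L^2$-limit of polynomials in $U_0$ and $W$, and by Theorem \ref{thm:law} the same polynomials serve for every solution.
\end{remark}

The proof applies a maximum principle to distribution functions, an idea taken from \cite{BDLL,BLL}. We use it on their Poisson regularizations, first for the nonlinear equation of $\mu_t$ and then for the linear equation of the transition probabilities. The drift leaves only a commutator. This is controlled by a density bound, which we prove along complex characteristics, a standard tool for Dyson Brownian motion \cite{HL}. The usual duality between uniqueness and a range condition \cite{E} then gives approximate solutions of the backward equation, and these determine all mixed moments.

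\subsection{Organization of the paper.}
Section \ref{sec:pre} recalls the stochastic calculus that we need. Theorem \ref{thm:global} is proved in Section \ref{sec:global} and Theorem \ref{thm:law} in Section \ref{sec:law}. Section \ref{sec:ex} gives examples, including the blow-up for $q=1$.

\section{Preliminaries}\label{sec:pre}

A free Brownian motion is adapted, starts at $0$, and has increments $W_t-W_s$ that are centered semicircular of variance $t-s$ and free from $\A_s$. We use the following facts from \cite{BS98}, for bounded, adapted, piecewise norm-continuous integrands. Stochastic integrals have trace zero, and
\begin{equation}\label{eq:BG}
\begin{split}
\Big\|\int A_t\dd W_t\,B_t\Big\|^2&\le8\int\|A_t\|^2\|B_t\|^2\dd t,\\
\Big\|\int A_t\dd W_t\,B_t\Big\|_2^2&=\int\|A_t\|_2^2\|B_t\|_2^2\dd t .
\end{split}
\end{equation}
The It\^o product rule holds with ${\rm d}W_t\,A_t\dd W_t=\tau(A_t)\dd t$.

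For a finite sum $\xi(x,y)=\sum a_j(x)b_j(y)$, write $\xi(U)\#{\rm d}W=\sum a_j(U)\dd W\,b_j(U)$. Let $f^{[1]}(x,y)=(f(x)-f(y))/(x-y)$. If $U$ is a solution and $f$ is a polynomial, the product rule gives
\begin{equation}\label{eq:ito}
{\rm d}f(U_t)=(f^{[1]}\sigma)(U_t)\#{\rm d}W_t+(\LL_tf)(U_t)\dd t,
\end{equation}
where
\[
\LL_tf(x)=\alpha(x)f'(x)+\int \partial_xf^{[1]}(x,y)S(x,y)\,\mu_t({\rm d}y),
\]
\begin{equation}\label{eq:second}
\partial_xf^{[1]}(x,y)=\frac{f(y)-f(x)}{(x-y)^2}+\frac{f'(x)}{x-y}.
\end{equation}
We write $\mu(f)=\int f\dd\mu$. Taking traces and using the symmetry of $S$, we get
\begin{equation}\label{eq:FP}
\frac{\rm d}{{\rm d}t}\mu_t(f)=\mu_t(\LL_tf)=\mu_t(\alpha f')+\frac12\iint (f')^{[1]}S\dd\mu_t\dd\mu_t .
\end{equation}
By approximation this holds for all $f\in C^2(\R)$. A \emph{flow} on a compact time interval is a weakly continuous family of probability measures, supported in one compact set, that satisfies \eqref{eq:FP}.

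\section{Well-posedness of free SDEs}\label{sec:global}

Assume (A-1) and (A-2), and set
\[
g(x)=-x\alpha(x)+\tfrac12(L_1x^2+L_2).
\]
In both cases of (A-2) we have $\iint S\dd\mu\dd\mu\le Q(\mu)\le2\mu(g)$. In particular $g\ge0$.

\subsection{The operator norm bound}

\begin{lemma}\label{lem:two}
There are $\theta\in(0,1)$ and $K\ge1$ such that $S(x,y)\le\theta g(x)+Kg(y)$ for all $x,y$.
\end{lemma}

\begin{proof}
Take $\mu=p\delta_x+(1-p)\delta_y$. In case (b), $Q(\mu)\ge2qp(1-p)S(x,y)$. In case (a), the Cauchy--Schwarz inequality gives
\[
\|\beta^i\|_{L^2(\mu)}\|\gamma^i\|_{L^2(\mu)}\ge\sqrt{p(1-p)}\,\big(|\beta^i(x)\gamma^i(y)|+|\beta^i(y)\gamma^i(x)|\big),
\]
so the same bound holds with $q=2$. Hence
\[
S(x,y)\le\frac{g(x)}{q(1-p)}+\frac{g(y)}{qp},
\]
and it suffices to take $p$ small.
\end{proof}

\begin{proposition}\label{prop:bound}
Let $\mu_t$ be a flow on $[0,T']$, where $T'\le T$, with $\operatorname{supp}\mu_0\subset[-M,M]$. Then $\operatorname{supp}\mu_t\subset[-C_T,C_T]$, where $C_T$ depends only on $T$, $M$ and the coefficients. If $L_1<0$, it does not depend on $T$.
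\end{proposition}

\begin{proof}
All constants below have the dependence stated for $C_T$. Put $a_k(t)=\mu_t(|x|^k)$ and $b_k(t)=\mu_t(|x|^kg)$.

\emph{Step 1: the second moment.} By \eqref{eq:FP},
\[
\dot a_2=-2b_0+L_1a_2+L_2+\iint S\dd\mu_t\dd\mu_t\le L_1a_2+L_2,
\]
so $a_2\le C$. Choose a compact interval $J$ with $(\theta+K)\mu_t(J^c)\le1-\theta$ for all $t$. Lemma \ref{lem:two} and the symmetry of $S$ give
\[
\iint S\le2\iint_{\R\times J}S+\iint_{J^c\times J^c}S\le2\theta b_0+2K\sup_Jg+(1-\theta)b_0 .
\]
Thus $\dot a_2+(1-\theta)b_0\le C$, and
\begin{equation}\label{eq:b0}
a_1+a_2\le C,\qquad \int_s^tb_0\le C(1+t-s).
\end{equation}

\emph{Step 2: higher moments.} For $f=|x|^k$ with $k\ge3$ we have
\[
(f')^{[1]}(x,y)\le k\sum_{i+j=k-2}|x|^i|y|^j .
\]
Insert this in \eqref{eq:FP} and divide by $k$. The two terms with $ij=0$ are equal, and together they contribute at most $\theta b_{k-2}+Ka_{k-2}b_0$. Each other term contributes at most $\frac K2(b_ia_j+a_ib_j)$. Therefore
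\begin{equation}\label{eq:mom}
\frac{\dot a_k}{k}+(1-\theta)b_{k-2}\le\frac{L_1}2a_k+\frac{L_2}2a_{k-2}+K\sum_{i=1}^{k-2}a_ib_{k-2-i}.
\end{equation}

\emph{Step 3: summation.} Fix $n\ge3$. For a radius $R=R(t)$ put $\hat a_k=a_kR^{-k}$, $\hat b_j=b_jR^{-j-2}$ and
\[
A=\sum_{k=3}^n\hat a_k,\quad A_1=\sum_{k=3}^nk\hat a_k,\quad B=\sum_{j=0}^{n-2}(j+2)\hat b_j,\quad \varepsilon=\hat a_1+2\hat a_2 .
\]
Multiply \eqref{eq:mom} by $kR^{-k}$ and sum over $3\le k\le n$. In the convolution write $k=i+(j+2)$, and in the $L_2$ term use $k\le3(k-2)$. This gives
\begin{equation}\label{eq:sum}
\dot A+\frac{\dot R}RA_1+(1-\theta)B\le2\hat b_0+\frac{L_1}2A_1+\frac{3L_2}{2R^2}(A_1+\varepsilon)+K(A_1+A+2\varepsilon)B .
\end{equation}

Let $c=|L_1|/8$ if $L_1<0$, and $c=1$ otherwise. Put $c_1=L_1/2+2c$. For a large constant $R_0\ge1$, define $R$ by
\begin{equation}\label{eq:R}
\dot R=(KB+c_1)R+|c_1|R_0,\qquad R(0)=R_0 .
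\end{equation}
Here $B$ is a polynomial in $1/R$ whose coefficients are nonnegative and continuous in $t$. So the solution exists on $[0,T']$ and satisfies $R\ge R_0$. If $3L_2\le2cR_0^2$, then \eqref{eq:sum} and $A_1\geq A$ yield
\[
\dot A+cA+(1-\theta)B\le F+K(A+2\varepsilon)B,\qquad F:=2\hat b_0+c\varepsilon .
\]
By \eqref{eq:b0}, for large $R_0$ and uniformly in $n$,
\[
A(0)+\sup_t\varepsilon\le C/R_0,\qquad\int_s^tF\le C(1+t-s)/R_0 .
\]
Let $\kappa=(1-\theta)/(6K)$, and take $R_0$ so large that $\varepsilon\le\kappa$. As long as $A\le\kappa$, we have
\begin{equation}\label{eq:boot}
\dot A+cA+3K\kappa B\le F .
\end{equation}
This gives $A\le C/R_0<\kappa$ after a further increase of $R_0$. By continuity, $A<\kappa$ and \eqref{eq:boot} hold on all of $[0,T']$.

Integrating \eqref{eq:boot} and increasing $R_0$ once more, we get $K\int_s^tB\le1+c(t-s)$. Variation of constants in \eqref{eq:R} now gives
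\[
R(t)\le eR_0\Big(e^{(c_1+c)t}+|c_1|\int_0^te^{(c_1+c)s}\dd s\Big)\le C_T ,
\]
where $c_1+c<0$ if $L_1<0$. Neither $R_0$ nor $C_T$ depends on $n$. Since $A\le1$, we have $a_n(t)^{1/n}\le C_T$. Let $n\to\infty$.
\end{proof}

\subsection{Existence and uniqueness of the solution}

\begin{proof}[Proof of Theorem \ref{thm:global}]
The norm bound is Proposition \ref{prop:bound}, because $\tau$ is faithful.

Choose increasing numbers $R_j>C_j$, $j\ge1$. On the time interval $[j-1,j)$, compose each coefficient with the nearest-point projection onto $[-R_j,R_j]$. A solution of this truncated equation solves \eqref{eq:sde} until its norm reaches the truncation level. By norm continuity and Proposition \ref{prop:bound}, that never happens. So it suffices to solve the truncated equation, whose coefficients are bounded and uniformly continuous in space on finite time intervals.

(i) Let $U^{(n)}$ be the Euler scheme of mesh $1/n$, in which the coefficients are evaluated at $U^{(n)}_{\lfloor nt\rfloor/n}$. It is adapted, and it is self-adjoint because $\sigma$ is symmetric. By \eqref{eq:BG},
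\begin{equation}\label{eq:hold}
\|U^{(n)}_t-U^{(n)}_s\|\le C|t-s|^{1/2}
\end{equation}
on finite time intervals, uniformly in $n$.

Take a free ultrafilter $\omega$ and the tracial ultrapower $\A^\omega$, filtered by the algebras $\A_t^\omega$. Centered elements of $\A_s^\omega$ have centered representing sequences. Hence $W_t-W_s$ is free from $\A_s^\omega$, and $W$ remains a free Brownian motion. The process $U_t=(U_t^{(n)})_n$ is adapted and satisfies \eqref{eq:hold}. Also $f(U_t)=(f(U^{(n)}_t))_n$ for continuous $f$.

By \eqref{eq:BG} and \eqref{eq:hold}, $U^{(n)}_t-U_0$ differs in norm by at most $\epsilon_k+\epsilon_n$ from the left Riemann sums of mesh $1/k$ for the integrals along $U^{(n)}$, where $\epsilon_k\to0$. Letting $n\to\omega$ and then $k\to\infty$ shows that $U$ is a solution.

(ii) The truncated coefficients are now bounded and Lipschitz. Recall that $\|f(X)-f(Y)\|_2\le\operatorname{Lip}(f)\|X-Y\|_2$ for self-adjoint $X,Y$. By the isometry in \eqref{eq:BG}, the Picard map $\Phi$ therefore satisfies
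\[
\|\Phi(U)_t-\Phi(V)_t\|_2^2\le C\int_0^t\|U_s-V_s\|_2^2\dd s
\]
on finite time intervals. This gives pathwise uniqueness and the convergence of the Picard iterates in $L^2$. The iterates lie in $W^*(U_0,W_s:s\le t)$ and satisfy \eqref{eq:hold}, and both properties pass to the limit.
\end{proof}

\section{Uniqueness in law of free SDEs}\label{sec:law}

Assume (A-1) and (B-1). Fix $T$, and fix $R$ such that the flows under consideration are supported in $[-R,R]$ on $[0,T]$. Put
\[
\Lambda(u)=\log(e+1/u),\qquad\lambda(u)=1+\log\Lambda(u).
\]
We compose the coefficients with the projection onto $[-R,R]$. They are then bounded, $\sigma$ and $S$ are Lipschitz, $S(x,x)\ge s_0>0$, and $|\alpha(x)-\alpha(y)|\le C/\Lambda(|x-y|)$. Constants may depend on these bounds and on $R$ and $T$.

For $z=E+i\eta$ with $\eta>0$, let $r(x)=(z-x)^{-1}$ and
\[
G_t(z)=\mu_t(r),\qquad\rho_t(z)=-\Im G_t(z)=\eta\,\mu_t(|r|^2),\qquad m_t(z)=\mu_t(|r|).
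\]
Always $\rho_t\le1/\eta$ and $\eta m_t\le(\eta\rho_t)^{1/2}$. Suppose that $\rho_t(E+iu)\le N$ for all $u\ge\eta$, where $N\ge1$. Then
\begin{equation}\label{eq:m}
\mu_t([E-u,E+u])\le2Nu\quad(u\ge\eta),\qquad m_t(z)\le CN\Lambda(\eta),
\end{equation}
the second bound following from the first by dyadic summation. Splitting at $|x-E|=\eta^{1/4}$ gives
\begin{equation}\label{eq:comm}
\int|\alpha(x)-\alpha(E)|\,|r(x)|^2\dd\mu_t\le \frac{C\rho_t(z)}{\eta\Lambda(\eta)}+C\eta^{-1/2}.
\end{equation}

\subsection{A density bound}

\begin{lemma}\label{lem:dens}
Every flow satisfies $\rho_t(z)\le C(t^{-1/2}+\lambda(\eta))$ for $0<t\le T$.
\end{lemma}

\begin{proof}
Let $v_t(x,z)=\alpha(x)+\int S(x,y)r(y)\,\mu_t({\rm d}y)$. Then $\LL_tr=v_t(\cdot,z)r^2$. Consider a solution $z_t=E_t+i\eta_t$ of $\dot z=v_t(E,z)$. Since $S(E,y)\ge s_0/2-C|E-y|^2$,
\begin{equation}\label{eq:eta}
-\dot\eta=\eta\int S(E,y)|r(y)|^2\dd\mu_t\ge\max\{0,\tfrac12s_0\rho_t-C\eta\}.
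\end{equation}
The vector field is continuous, and it is bounded when $\eta$ is bounded below. By Peano's theorem, such a curve therefore exists backward in time from any point. Along it,
\[
\frac{\rm d}{{\rm d}t}G_t(z_t)=\int\big(v_t(x,z_t)-v_t(E_t,z_t)\big)r(x)^2\dd\mu_t .
\]
So by \eqref{eq:comm} and the Lipschitz continuity of $S$,
\begin{equation}\label{eq:G}
\Big|\frac{\rm d}{{\rm d}t}\rho_t(z_t)\Big|\le C\Big(\frac{\rho_t}{\eta\Lambda(\eta)}+\eta^{-1/2}+m_t^2\Big).
\end{equation}

Fix $\eta_*\in(0,1]$. Let $M$ be the supremum of $\rho_t(z)/(t^{-1/2}+\lambda(\eta_*))$ over $0<t\le T$ and $\Im z\ge\eta_*$. The ratio tends to zero as $t\to0$ or $|z|\to\infty$, so $M$ is attained at some $(t_1,z_1)$. We must bound $M$ independently of $\eta_*$, and may assume that it is large.

Put $N=\rho_{t_1}(z_1)$. Then $N\ge M\lambda(\eta_*)\ge M$ and $N^2\ge M^2/t_1$. For $t\in[t_1/2,t_1]$ and $\eta\ge\eta_*$ we have $\rho_t\le2N$, and hence $m_t\le CN\Lambda(\eta)$.

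Follow a curve backward from $(t_1,z_1)$. Let $[t_0,t_1]$ be the largest subinterval of $[t_1/2,t_1]$ ending at $t_1$ on which $\rho_t(z_t)\ge N/2$. On it, $\eta_*\le\eta_t\le2/N$, and $-\dot\eta\ge s_0N/8$ by \eqref{eq:eta}. Thus $t_1-t_0\le CN^{-2}<t_1/2$, which forces $\rho_{t_0}(z_{t_0})=N/2$. Integrating \eqref{eq:G} in the variable $\eta$ gives
\[
\frac N2\le C\int_{\eta_*}^{2/N}\Big(\frac1{\eta\Lambda(\eta)}+\frac{1}{N\eta^{1/2}}+N\Lambda(\eta)^2\Big)\dd\eta\le C\lambda(\eta_*)+C\log^2(e+N).
\]
Since $\lambda(\eta_*)\le N/M$ and $N\ge M$, this bounds $M$.
\end{proof}

\subsection{Weak uniqueness of the equation}\label{sec:marg}
The next two proofs share the following setting. Let $\mu_t$ be probability measures on $[-R,R]$ that obey the bound of Lemma \ref{lem:dens}. Let $\nu_t$ be real measures of total mass zero with $|\nu_t|\le2\mu_t$.

Fix $\eta\in(0,1]$. Write $\Lambda=\Lambda(\eta)$, $\lambda=\lambda(\eta)$, $N_t=t^{-1/2}+\lambda$ and $m=\sup_Em_t(E+i\eta)$, so that
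\begin{equation}\label{eq:mm}
m\le CN_t\Lambda,\qquad\eta m\le C(\eta N_t)^{1/2}.
\end{equation}
Let $P_\eta$ be the Poisson kernel and let $f(x)=\pi^{-1}\arg(z-x)\in(0,1)$. Then $f'(x)=P_\eta(x-E)=-\pi^{-1}\Im r(x)$. Put
\[
w^0_t(E)=\nu_t((E,\infty)),\qquad w_t(E)=\nu_t(f)=P_\eta*w_t^0(E),\qquad p_t=P_\eta*\mu_t .
\]
We have
\begin{equation}\label{eq:step}
|f(x)-\mathbf 1_{(E,\infty)}(x)|+|x-E|f'(x)\le C\eta|r(x)|.
\end{equation}
Hence $\|w_t-w^0_t\|_\infty\le C\eta m$, and the distribution functions of $\mu_t$ and $p_t\dd y$ also differ by at most $C\eta m$.

In both applications $\partial_tw_t(E)$ is bounded for fixed $\eta$, so $t\mapsto\|w_t\|_\infty$ is Lipschitz. Consider a time at which this function is positive and differentiable. Since $w_t$ vanishes at infinity, there is $E$ with $w_t(E)=\|w_t\|_\infty$, after changing the sign of $\nu$ if necessary. At this point,
\[
\frac{\rm d}{{\rm d}t}\|w_t\|_\infty=\partial_tw_t(E),\qquad\nu_t(f')=0,\qquad D(x):=w_t(E)-w_t(x)\ge0 .
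\]
By the middle identity and \eqref{eq:comm},
\begin{equation}\label{eq:drift}
|\nu_t(\alpha f')|=\big|\nu_t\big((\alpha-\alpha(E))f'\big)\big|\le CN_t/\Lambda .
\end{equation}
We omit the index $t$ when working at such a point.

\begin{proposition}\label{prop:marg}
Two flows $\mu^1,\mu^2$ on $[0,T]$ with the same initial value coincide.
\end{proposition}

\begin{proof}
Take $\nu=\mu^1-\mu^2$ and $\mu=(\mu^1+\mu^2)/2$. We have
\[
(f')^{[1]}(x,y)=f'(x)\Re r(y)+f'(y)\Re r(x),
\]
so \eqref{eq:FP} gives
\[
\partial_tw(E)=\nu(\alpha f')+\iint S(x,y)\big(f'(x)\Re r(y)+f'(y)\Re r(x)\big)\,\nu({\rm d}x)\mu({\rm d}y).
\]
Replace $S(x,y)$ by $S(E,y)$ in the first summand and by $S(x,E)$ in the second. By \eqref{eq:step} the error is at most $C\eta m^2$. The first summand then vanishes because $\nu(f')=0$. The second becomes
\begin{equation}\label{eq:br}
p(E)\big[S(E,E)\,\nu(\Re r)+\nu(k)\big],\qquad k(x)=(S(x,E)-S(E,E))\Re r(x).
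\end{equation}

Let $H$ be principal value convolution with $1/x$. Since $P_\eta*\nu=-w'$,
\[
\nu(\Re r)=-Hw'(E)=-\int\frac{D(x)}{(x-E)^2}\dd x .
\]
Also $|k|\le C$ and $|k'|\le C|r|\le s_0(x-E)^{-2}+C$. Using $\int_{-R}^R|r|\dd x\le C\Lambda$, we obtain
\[
\nu(k)=\int_{-R}^Rk'w^0\dd x\le\int_{-R}^R|k'|D\dd x+C\|w\|_\infty+C\Lambda\eta m .
\]
So the bracket in \eqref{eq:br} is at most $C\|w\|_\infty+C\Lambda\eta m$. Since $0\le p(E)\le CN_t$, the bounds \eqref{eq:mm} and \eqref{eq:drift} give
\[
\frac{\rm d}{{\rm d}t}\|w_t\|_\infty\le CN_t\|w_t\|_\infty+CN_t/\Lambda+C\eta^{1/2}\Lambda N_t^{3/2}
\]
for almost every $t$.

By Gronwall's inequality, $\|w_t\|_\infty\le C\lambda\Lambda^{C_1t-1}$, with $C$ and $C_1$ independent of $\eta$. For $t\le1/(2C_1)$ this tends to zero with $\eta$, so $\nu_t=0$. The argument can be restarted with the same constants, and finitely many steps cover $[0,T]$.
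\end{proof}

\subsection{The linear equation}
From now on we fix a flow $\mu_t$ on $[0,T]$, with generator $\LL_t$, and a time $s\in(0,T)$. Constants may depend on $s$.

\begin{proposition}\label{prop:lin}
Let $\nu_t$, $s\le t\le T'\le T$, be a weakly continuous family of real measures with $|\nu_t|\le C\mu_t$ and $\nu_s=0$. If $\frac{\rm d}{{\rm d}t}\nu_t(f)=\nu_t(\LL_tf)$ for all smooth $f$, then $\nu_t=0$ for all $t$.
\end{proposition}

\begin{proof}
After scaling $\nu$ we are in the setting of Section \ref{sec:marg}, with $N_t\le C\lambda$ and $m\le C\Lambda^2$. At a maximum point,
\[
\partial_tw(E)=\nu(\alpha f')+S(E,E)\mathcal M+\mathcal R,
\]
where, with $S_E(x,y)=S(x,y)-S(E,E)$,
\[
\mathcal M=\iint\partial_xf^{[1]}\,\nu({\rm d}x)\mu({\rm d}y),\qquad
\mathcal R=\iint S_E\,\partial_xf^{[1]}\,\nu({\rm d}x)\mu({\rm d}y).
\]
Let $\mathcal O=\{x\le E<y\}\cup\{y\le E<x\}$.

\emph{Step 1: the main term.} Regard $\mathcal M$ for a moment as a function of $E$. It tends to zero as $E\to\infty$. We have $\partial_Ef=\pi^{-1}\Im r$ and $\partial_xr^{[1]}=r(x)^2r(y)$. Moreover $\mu(r)=Hp-i\pi p$ and $\nu(r^2)=Hw''-i\pi w''$, evaluated at $E$. Hence
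\[
\partial_E\mathcal M=-(pHw''+w''Hp).
\]
Integrate over $(E,\infty)$. The part in which both $p$ and $w''$ are restricted to $(E,\infty)$ vanishes, because $H$ is antisymmetric on $L^2$. What remains is the absolutely convergent integral
\[
\mathcal M=\iint_{\mathcal O}\frac{w''(x)p(y)}{|x-y|}\dd x\dd y .
\]
At the maximum point $D(E)=D'(E)=0$. Two integrations by parts in $x$ give
\begin{equation}\label{eq:M}
\mathcal M=-2\iint_{\mathcal O}\frac{D(x)p(y)}{|x-y|^3}\dd x\dd y\le0 .
\end{equation}

\emph{Step 2: the remainder near the diagonal.} We claim that $|S_E\,\partial_xf^{[1]}|\le C|r(x)|$. If $|x-y|\le|z-x|/2$, then $|S_E|\le C|z-x|$, and $|f''|\le C\eta|r(x)|^3$ between $x$ and $y$. Otherwise $|S_E|\le C|x-y|$, and \eqref{eq:second} bounds the product by $C(|x-y|^{-1}+f'(x))$. The claim follows in both cases.

Let $\delta=\eta^{1/3}$. Let $\zeta$ be smooth with $0\le\zeta\le1$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\Theta=\zeta(|x-y|/\delta)S_E$. By the claim and \eqref{eq:m}, replacing $S_E$ by $\Theta$ in $\mathcal R$ costs at most $Cm\delta\lambda\le C\delta\Lambda^3$.

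\emph{Step 3: the remainder away from the diagonal.} The last term of \eqref{eq:second} contributes $\nu(bf')$, where
\[
b(x)=\int\frac{\Theta(x,y)}{x-y}\,\mu({\rm d}y)
\]
has Lipschitz constant at most $C\delta^{-2}$. Since $\nu(f')=0$, \eqref{eq:step} bounds this contribution by $C\delta^{-2}\eta m$.

At the same cost we replace $f$ by $\mathbf 1_{(E,\infty)}$ in the other term of \eqref{eq:second}. That term becomes $\iint k\dd\nu\dd\mu$, with
\[
k(x,y)=\mathbf 1_{\mathcal O}(x,y)\operatorname{sgn}(y-x)\frac{\Theta(x,y)}{(x-y)^2}.
\]
On $\mathcal O$ we have $|S_E|\le C|x-y|$. So in the interior of $\mathcal O$, $|k|\le C|x-y|^{-1}$ and $|\nabla k|\le C|x-y|^{-2}$ almost everywhere. Also $k=0$ for $|x-y|\le\delta$. Thus $k$ has total variation at most $C/\delta$ in each variable.

We may therefore replace $\nu$ by $D'(x)\dd x$, and then $\mu$ by $p(y)\dd y$, at a cost of $C\delta^{-1}\eta m$. Now integrate by parts in $x$. There are no boundary terms, since $D(E)=0$ and $k$ vanishes at infinity. On $\mathcal O$,
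\[
|\partial_xk|\le2s_0|x-y|^{-3}+C(1+|x-y|)^{-2},
\]
so \eqref{eq:M} gives
\[
\iint k(x,y)D'(x)p(y)\dd x\dd y=-\iint_{\mathcal O}\partial_xk\;D(x)p(y)\dd x\dd y\le-s_0\mathcal M+C\|w\|_\infty .
\]

Since $S(E,E)\ge s_0$ and $\mathcal M\le0$, the three steps and \eqref{eq:drift} yield
\[
\frac{\rm d}{{\rm d}t}\|w_t\|_\infty\le C\|w_t\|_\infty+C\big(\lambda/\Lambda+\eta^{1/3}\Lambda^3\big).
\]
Apply Gronwall's inequality and let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $t\in(s,T]$, and let $f$ be real and continuous on $[-R,R]$. There are polynomials $\phi^k(h,x)$, uniformly bounded on $[s,t]\times[-R,R]$, such that
\begin{equation}\label{eq:dual}
\int_s^t\mu_h\big(|(\partial_h+\LL_h)\phi^k|\big)\dd h+\mu_t\big(|\phi^k(t,\cdot)-f|\big)\longrightarrow0 .
\end{equation}
\end{lemma}

\begin{proof}
We first show that the pairs $((\partial_h+\LL_h)\phi,\phi(t,\cdot))$, with $\phi$ smooth, are dense in $L^1(\mu_h\dd h)\times L^1(\mu_t)$. Let a pair $(u,-\tilde u)$ of bounded functions annihilate them, and put $\nu_h=u(h,\cdot)\mu_h$. Testing with products of a function of $h$ and a smooth function $\varphi(x)$ gives
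\[
\nu_h(\varphi)=\int_s^h\nu_{h'}(\LL_{h'}\varphi)\dd h'\quad\text{for a.e. }h,\qquad
\mu_t(\tilde u\varphi)=\int_s^t\nu_h(\LL_h\varphi)\dd h .
\]
By separability, the null set can be chosen independently of $\varphi$. So $\nu$ has a weakly continuous version with $\nu_s=0$ and $|\nu_h|\le\|u\|_\infty\mu_h$. Proposition \ref{prop:lin} gives $u=0$, and then $\tilde u=0$. By the Hahn--Banach theorem, there are smooth $\phi^k$ satisfying \eqref{eq:dual}.

Next we truncate. For smooth $\chi$ and $\phi$, put
\[
\Gamma_\chi\phi=(\partial_h+\LL_h)\chi(\phi)-\chi'(\phi)(\partial_h+\LL_h)\phi .
\]
By \eqref{eq:second},
\[
\Gamma_\chi\phi(x)=\int\frac{\chi(\phi(y))-\chi(\phi(x))-\chi'(\phi(x))(\phi(y)-\phi(x))}{(x-y)^2}S(x,y)\,\mu_h({\rm d}y).
\]
Take $\chi\in C_c^\infty(\R)$ equal to the identity near the range of $f$. Take a smooth convex Lipschitz function $\psi\ge0$ that vanishes on the range of $f$ and satisfies $\psi''\ge|\chi''|$. Then $|\Gamma_\chi\phi^k|\le\Gamma_\psi\phi^k$. Applying \eqref{eq:FP} to $\psi(\phi^k)$ gives
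\[
\int_s^t\mu_h(\Gamma_\psi\phi^k)\dd h\le\mu_t\big(\psi(\phi^k(t,\cdot))\big)+\|\psi'\|_\infty\int_s^t\mu_h\big(|(\partial_h+\LL_h)\phi^k|\big)\dd h\longrightarrow0 .
\]
So the uniformly bounded functions $\chi(\phi^k)$ satisfy \eqref{eq:dual} as well. Finally, approximate them by polynomials in $C^2([s,t]\times[-R,R])$.
\end{proof}

\subsection{Joint distribution and free Markov property}

\begin{proposition}\label{prop:joint}
Let $(U,W)$ and $(\widehat U,\widehat W)$ be solutions on $[s,T]$, possibly on different filtered spaces, both with distributions $\mu_t$. Let $\mathscr B\subset\A_s$ be a von Neumann subalgebra containing $U_s$. Let $\iota:\mathscr B\to\widehat\A_s$ be a trace-preserving $*$-homomorphism with $\iota(U_s)=\widehat U_s$. Then for each $t\in[s,T]$, the map $\iota$ extends to a trace-preserving $*$-homomorphism on $W^*(\mathscr B,U_t,W_t-W_s)$ with
\[
U_t\mapsto\widehat U_t,\qquad W_t-W_s\mapsto\widehat W_t-\widehat W_s .
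\]
\end{proposition}

\begin{proof}
A word of length $n$ at time $t$ is a product $X_1Y_1\cdots X_nY_n$, where $X_i\in\mathscr B$ and each $Y_i$ is either $W_t-W_s$ or $f_i(U_t)$ with $f_i$ real and continuous. It suffices to show that every word has the same trace as its counterpart for $(\widehat U,\widehat W)$. We use induction on $n$, for all times simultaneously. The case $t=s$ is clear.

Let $t>s$. If $Y_i=f_i(U_t)$, take $\phi_i^k$ from Lemma \ref{lem:dual} and put $Y_i(h)=\phi_i^k(h,U_h)$. Otherwise put $Y_i(h)=W_h-W_s$. The polynomials $\phi_i^k$ depend only on the flow, so we use the same ones for both solutions. Let
\[
F_k(h)=\tau\big(X_1Y_1(h)\cdots X_nY_n(h)\big),
\]
and let $\widehat F_k$ be its counterpart. Then $F_k(s)=\widehat F_k(s)$. All factors are bounded uniformly in $k$, and $|\tau(AB)|\le\|A\|\,\tau(|B|)$. So by \eqref{eq:dual}, $F_k(t)$ and $\widehat F_k(t)$ converge to the two traces that we want to compare.

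By \eqref{eq:ito} and the product rule, $F_k'$ is a sum of drift terms and It\^o corrections. In a drift term, one factor $Y_i(h)$ is replaced by $((\partial_h+\LL_h)\phi_i^k)(U_h)$. Its time integral tends to zero by \eqref{eq:dual}.

The martingale part of each ${\rm d}Y_i(h)$ is a finite sum of terms $a(U_h)\dd W_h\,b(U_h)$, with the same continuous functions $a,b$ for both solutions. A term $(a,b)$ in position $i$ and a term $(\tilde a,\tilde b)$ in position $j>i$ produce the correction
\[
\tau\big(X_{i+1}Y_{i+1}\cdots X_j\,(\tilde ab)(U_h)\big)\;
\tau\big(X_1Y_1\cdots X_i\,(a\tilde b)(U_h)\,X_{j+1}Y_{j+1}\cdots X_nY_n\big),
\]
where all $Y$'s are evaluated at $h$. These are traces of words at time $h$ of lengths $j-i$ and $n-j+i$, both smaller than $n$. For $n=1$ there are no corrections. For $n>1$ the corrections for the two solutions agree by the induction hypothesis. Hence $F_k(t)-\widehat F_k(t)\to0$.
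\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Existence is Theorem \ref{thm:global}(i). By Proposition \ref{prop:marg}, two solutions with initial distribution $\mu_0$ have the same distributions $\mu_t$.

Let $0<t_1<\dots<t_n$. Start with $\mathscr B=W^*(U_{t_1})$ and apply Proposition \ref{prop:joint} successively on the intervals $[t_j,t_{j+1}]$. This shows that $(U_{t_j},W_{t_j}-W_{t_1})_{j\le n}$ has the same joint distribution for both solutions. Letting $t_1\to0$ and using norm continuity proves uniqueness in law.

Fix $s>0$. Put $\mathscr D=W^*(U_s)$ and $\mathscr F_t=W^*(U_h,W_h-W_s:s\le h\le t)$, and let $\mathscr F$ be generated by all the $\mathscr F_t$. Filter the amalgamated free product $\A_s*_{\mathscr D}\mathscr F$ by the algebras $\A_s*_{\mathscr D}\mathscr F_t$. For $t'>t$, the algebra $\mathscr C=W^*(W_{t'}-W_t)$ is free from $\mathscr F_t$, and associativity of free products gives
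\[
\A_s*_{\mathscr D}(\mathscr F_t*\mathscr C)=(\A_s*_{\mathscr D}\mathscr F_t)*\mathscr C .
\]
So the increments of $W$ after time $s$ are free from the past in the new filtration, and the copy of $U$ in this product is a solution on $[s,\infty)$.

Apply Proposition \ref{prop:joint} repeatedly, starting with $\mathscr B=\A_s$. It shows that $\A_s$ and $\mathscr F$ have the same joint distribution in $\A$ as in $\A_s*_{\mathscr D}\mathscr F$. They are therefore free over $\mathscr D$.
\end{proof}

\section{Examples}\label{sec:ex}

In this section $M_k=\int x^k\dd\mu$.

\subsubsection*{Quadratic noise}
Consider
\[
{\rm d}U_t=(aU_t-cU_t^3)\dd t+U_t\dd W_t\,U_t,\qquad a\in\R,\quad c\ge\tfrac12 .
\]
In case (a), the left side of \eqref{eq:lyap} is $2aM_2-2cM_4+M_2^2\le2aM_2-(2c-1)M_4$. Theorem \ref{thm:global} gives a unique global strong solution. If $c>1/2$ or $a<0$, we may take $L_1<0$, and then $\sup_{t\ge0}\|U_t\|<\infty$. The drift is not globally Lipschitz, and $S=x^2y^2$ violates \eqref{eq:WY2}.

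\subsubsection*{An irregular drift}
Let $b$ be bounded and locally log-H\"older, for instance a nowhere differentiable Weierstrass function. Consider
\[
{\rm d}U_t=(b(U_t)-U_t^3)\dd t+{\rm d}W_t+U_t\dd W_t\,U_t .
\]
Here $\sigma(x,x)=1+x^2$ and $\iint S\dd\mu\dd\mu\le1+2M_2+M_4$. So (B-1) holds, and (A-2) holds with $q=3/2$ and $L_1=-1$. For every compactly supported initial distribution there is a global weak solution. It is unique in law, free Markov, and bounded in norm uniformly in time.

\subsubsection*{Blow-up for $q=1$}
Consider
\[
{\rm d}U_t=-U_t^7\dd t+U_t^4\dd W_t-2U_t^2\dd W_t\,U_t^2+{\rm d}W_t\,U_t^4 .
\]
Since $S=(x^2-y^2)^4\le x^8+y^8$, inequality \eqref{eq:lyap} holds with $Q=\iint S\dd\mu\dd\mu$ and $L_1=L_2=0$. We construct a compactly supported $\mu_0$ for which there is no global solution.

Here \eqref{eq:FP} is the continuity equation with velocity $\alpha(x)+\int S(x,y)(x-y)^{-1}\mu_t({\rm d}y)$, that is,
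\[
V_t(x)=M_1x^6-3M_2x^5-3M_3x^4+3M_4x^3+3M_5x^2-M_6x-M_7,
\]
where the moments are those of $\mu_t$. There are absolute constants $x_0\ge2$ and $C_0$ with the following property. Whenever
\begin{equation}\label{eq:star}
M_1,\dots,M_7\in[\tfrac12,2],
\end{equation}
we have $|V_t|\le C_0$ on $[0,2]$, while on $[x_0,\infty)$ the function $V_t(x)/x^2$ is increasing and $V_t(x)\ge x^6/4$.

Choose $x_1>x_0$ so large that $t_*=4/(5x_1^5)$ satisfies $C_0t_*\le1/100$. Let $\varpi$ be the probability measure on $[x_0,x_1]$ with density proportional to $(x_1-x)^7$. Put $\mu_0=(1-p)\delta_1+p\varpi$ with $p>0$ small.

Suppose that a solution exists on $[0,t_*]$. Then $\mu_t$ is the image of $\mu_0$ under the solution map $X_t$ of $\dot X=V_t(X)$. As long as \eqref{eq:star} holds, $|X_t(1)-1|\le1/100$. Moreover, for $x\in[x_0,x_1)$ the difference $1/X_t(x)-1/X_t(x_1)$ is nondecreasing in $t$, so
\[
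x_0\le X_t(x)\le(1/x-1/x_1)^{-1}.
\]
The seventh power of the right side is $\varpi$-integrable. For small $p$, the moments therefore stay in the interior of the range in \eqref{eq:star}. By continuity, \eqref{eq:star} holds on all of $[0,t_*]$.

Consequently $\frac{\rm d}{{\rm d}t}X_t(x_1)^{-5}\le-5/4$, and $X_t(x_1)$ tends to infinity no later than $t_*$. But $X_t(x_1)$ belongs to the spectrum of $U_t$, which is a contradiction.

\end{document}
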